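# On the Connected Networks Constructible with Polylogarithmic Time and States: a Diameter Bound and a Characterisation for Hereditary Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which connected networks can be built quickly by *network constructors*: $n$ anonymous agents that meet in uniformly random pairs and may form connections. We prove that the output of any $S$-state protocol at parallel time $1\le T\le n^{1/6}$ is, except with arbitrarily small probability, either disconnected or of diameter $O(ST\log^9 n)$. Protocols that have a leader and depend on $n$ attain this bound up to polylogarithmic factors, for $S$ and $T$ up to $n^{1/7}$. For such protocols, we then characterise the hereditary graph classes in which a connected spanning network can be constructed with polylogarithmic time and states. They are exactly the classes containing, for every $m$, an $m$-node tree of maximum degree at most three and polylogarithmic diameter. For minor-closed classes, and for classes with finitely many forbidden induced subgraphs, we obtain an explicit dichotomy: either a finite-state protocol with a leader succeeds in $O(\log n)$ time, or every protocol needs $ST\ge n^{\Omega(1)}$.

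**Keywords:** population protocol, distributed network construction, polylogarithmic time, diameter, state–time trade-off, hereditary class

## 1 Introduction

*Population protocols* [AADFP06] model weak agents that have no control over whom they meet. One line of research asks how the number of states limits the speed of a computation. With a leader, finite-state agents can do a great deal in polylogarithmic time [AAE08]. Without one, tasks such as stable leader election obey state–time trade-offs [DS18, AAEGR17].

*Network constructors*, introduced by Michail and Spirakis [MS16], also let two agents activate or deactivate the edge between them. The goal is a stable network from a given family. Michail and Spirakis asked for a formal relationship between the size of a constructor and its running time. The known lower bounds beyond logarithmic time come from a step that very few pairs can perform, and do not involve the number of states. An example is the tight $\Omega(n\log n)$ bound of Gąsieniec, Spirakis and Stachowiak for building a spanning line with high probability [GSS21].

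Connor, Michail and Spirakis [CMS20] began the study of polylogarithmic-time construction. They built spanning trees with at most $k\ge2$ children per node in $O(\log n)$ time, and showed that regular networks need linear time. They also gave experimental evidence that nearly regular networks can be built quickly. Their main open problem is an exact characterisation of the networks constructible in polylogarithmic time.

Another relevant line concerns *random graphs with given degrees*. The work closest to ours is by Addario-Berry and Crudele [AC25]. They use switchings to bound the diameter by $O(\sqrt n)$ in expectation unless almost all degrees are two, and by $O(\log n)$ when all degrees are at least three. The graphs that we need resemble the coloured configuration model [BC15], but with a growing number of colours, arbitrary degrees, and forbidden pairings.

### 1.1 Our Approach

We first prove a restriction that applies to every protocol. At time $1\le T\le n^{1/6}$, an $S$-state protocol is unlikely to output a connected network of diameter much larger than $ST\log^9 n$ (Theorem 1). This holds for any initial node-states, and even if the protocol discards nodes. In particular, with polylogarithmic time and states, only polylogarithmic diameter is possible. We give a protocol, with a leader and depending on $n$, that matches the bound up to polylogarithmic factors for $S,T$ up to $n^{1/7}$ (Theorem 2).

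The idea is that two nodes in the same state can usually exchange their futures without the protocol noticing. On a long unbranched path, such an exchange cuts off a cycle. This limits the unbranched paths of a connected output, and lets us contract the network while paying polylogarithmic diameter for each state and unit of time. Cutting off cycles is reminiscent of Joyal's bijection [Jo81], and the counting uses the switching method [Wo99].

We then solve the problem of [CMS20] for connected networks in *hereditary* classes, when polylogarithmically many states are allowed (Theorem 3). Hereditary classes include planar, bipartite, chordal, interval and claw-free graphs. The necessary condition holds even for protocols that succeed with small constant probability. The matching protocol uses a leader, depends on $n$, and is always correct. For minor-closed classes and classes with finitely many forbidden induced subgraphs, the characterisation becomes an explicit dichotomy (Theorem 4).

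In Section 2, we define the model and the problems. In Section 3, we prove the diameter bound and give the matching protocol. In Section 4, we prove the characterisation and the dichotomy. In Section 5, we state what remains open. Two routine proofs are in the Appendix.

## 2 Preliminaries and Definitions

### 2.1 The model

**Definition 1.** A *network constructor* is a tuple $(Q,q_0,Q_{out},\delta)$. Here $Q$ is a set of $S$ states, $q_0$ is the initial state, $Q_{out}\subseteq Q$, and $\delta:Q\times Q\times\{0,1\}\to Q\times Q\times\{0,1\}$.

There are $n$ nodes, and all edges start inactive (state 0). In each step the scheduler picks an ordered pair of distinct nodes, independently and uniformly. The two nodes *meet*, and apply $\delta$ to their states and their edge. *Time* $T$ is the moment after $\lfloor nT\rfloor$ steps. The *output* is the graph of active edges induced by the nodes with states in $Q_{out}$. The other nodes are *waste*. We count an output with no nodes as disconnected.

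In a protocol *with a leader*, one node starts in a distinguished state. Our lower bounds allow any initial node-states. A protocol may depend on $n$ unless we call it *finite-state*. An execution is *fair* if every configuration reachable in one step from an infinitely recurring configuration also recurs infinitely often.

We write $L=\log n$, with logarithms to base two, and take $n$ large. An event holds *w.h.p.* if it fails with probability $n^{-\Omega(1)}$.

### 2.2 Problem definitions

A graph class is *hereditary* if it is closed under isomorphism and induced subgraphs.

*Connected $\mathscr G$-Network.* The output must stabilise to a connected member of $\mathscr G$ on all $n$ nodes.

We treat $\mathscr G$ as a constraint on the output. We do not require every member of $\mathscr G$ to be a possible output.

### 2.3 Standard tools

Besides Chernoff bounds and Ramsey's theorem, we use three results.

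*Turán's theorem.* A graph with $j$ vertices and average degree $d$ has an independent set of size at least $j/(d+1)$.

*The Moore bound* [AHL02]. A graph of average degree $d\ge2$ and girth $\gamma$ has at least $(d-1)^{\lfloor(\gamma-1)/2\rfloor}$ vertices. Hence a multigraph with $v$ vertices and at least $1.1v$ edges has a cycle of length $O(\log 2v)$.

*The canonical Ramsey theorem* [ER50]. For every $t$, any colouring of the pairs $i<j$ of a sufficiently long sequence has $t$ indices on which the colour is constant, or is an injective function of $i$, of $j$, or of $(i,j)$.

## 3 The Diameter of Connected Networks

In this section, we fix a protocol, a time $1\le T\le n^{1/6}$ and a constant $\eta\in(0,1)$. We write $G$ for the output at time $T$. Hidden constants may depend on $\eta$, but not on the protocol.

### 3.1 Rewiring an execution

Divide the steps into $J\le12T$ consecutive *windows* of at most $n/10$ steps. The *meeting graph* joins the pairs that meet by time $T$, and each window has its own meeting graph. A pair is *repeated* if it meets at least twice. A graph is *sparse* if every set of $s\le400$ nodes spans at most $3s/2$ edges.

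**Lemma 1.** *With probability $1-O(n^{-1/6})$:*

*(i) no window's meeting graph has a path with $2L$ or more edges;*

*(ii) no two distinct repeated pairs share a node, or are joined by a path in the meeting graph of one window;*

*(iii) the meeting graph is sparse.*

*Proof.* See Appendix A. ∎

We generate the schedule as follows. For each window $j$, take $n$ *pieces* $(v,j)$, and choose the pairs of that window among these pieces. Independently, for each $j<J$, choose a uniform bijection from the pieces of window $j$ to those of window $j+1$. The collection $\pi$ of these bijections is the *wiring*.

A *wire* joins the *exit* of a piece to the *entry* of its image. Exits and entries are called *ends*. Following wires from $(v,1)$ gives a *thread*, which we identify with node $v$. For every $\pi$ the resulting schedule is uniform, so this is the original process.

A node is *fixed* if it belongs to a repeated pair or is waste at time $T$. Other nodes, and their wires, are *ordinary*. The *record* consists of:

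- the pair of pieces chosen at each step;
- the states of every piece throughout its window;
- the edge states read and written in every meeting;
- the wires of the fixed nodes.

**Lemma 2.** *Given the record, $\pi$ is uniform on the set $\Omega$ of wirings that contain the recorded wires, join every exit to an entry with the same recorded state, and have no unrecorded thread in a repeated pair.*

*Proof.* Every wiring that produces the record lies in $\Omega$. Conversely, let $\pi\in\Omega$. We show by induction on the steps that $\pi$ reproduces the recorded states.

Node-states carry over correctly along wires. A meeting of two recorded threads sees the recorded edge state, since their common history is unchanged. Any other meeting is a first meeting, both in the record and under $\pi$, so it sees an inactive edge.

The repeated pairs and the waste are also unchanged. Thus $\pi$ produces the same record. Before conditioning, the wiring was uniform and independent of the pairs of pieces, so it is now uniform on $\Omega$. ∎

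The *colour* of an ordinary wire consists of the window boundary that it crosses and the state of its node there. There are $K\le12ST$ colours, each with at most $n$ wires.

Two distinct wires of one colour are *compatible* if their nodes never meet, and no node meets one of them before that boundary and the other after it. Every wire is also compatible with itself. To *switch* two wires is to exchange their entries.

**Lemma 3.** *Switching two distinct compatible wires of $\pi\in\Omega$ gives a wiring in $\Omega$ in which the two new wires are compatible. Any third wire compatible with both old wires is compatible with both new wires.*

*Proof.* Let $u,v$ be the old threads. Each new thread consists of the past of one and the future of the other. The new threads do not meet each other. By compatibility, neither meets another thread twice, so the new wiring is in $\Omega$.

A node witnessing that the new wires are incompatible would meet $u$ twice or $v$ twice. This is impossible for ordinary nodes.

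The thread $z$ of the third wire meets neither new thread. A witness against $z$ and a new thread would therefore be an unchanged thread. It would also be a witness against $z$ and one of $u,v$. ∎

The next lemma excludes a pattern known as a semi-ladder. That sparse graphs exclude such patterns is an idea we take from [FPST19].

**Lemma 4.** *There is an absolute constant $\kappa$ with the following property. Suppose that deleting at most two nodes makes the meeting graph sparse. Then there are no wires $e_1,f_1,\dots,e_\kappa,f_\kappa$ of one colour such that the sets $\{e_i,f_i\}$ are disjoint, each $e_i$ is compatible with $f_i$, and $e_i$ is incompatible with $f_j$ whenever $i<j$.*

*In particular, taking $e_i=f_i$, any $\kappa$ wires of one colour include two distinct compatible wires.*

*Proof.* Let $u_i,v_i$ be the nodes of $e_i,f_i$. By Ramsey's theorem, pass to a long subsequence in which all the incompatibilities have the same cause. If $u_i$ meets $v_j$ for all $i<j$, the meeting graph contains $K_{20,20}$.

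Otherwise, by symmetry, assume that some $w_{ij}$ meets $u_i$ before the boundary and $v_j$ after it. Apply the canonical Ramsey theorem to $w_{ij}$, keeping 40 indices. If $w_{ij}$ is constant, it meets $u_2$ before the boundary and $v_2$ after it. This contradicts compatibility if $u_2\ne v_2$, and ordinariness if $u_2=v_2$.

In the remaining cases, keep only the pairs $i\le20<j$.

- If $w_{ij}$ is an injective function of one index, we obtain at least 200 edges on at most 40 nodes, as we also do from $K_{20,20}$. After two nodes are deleted, at least 120 edges remain.
- If all $w_{ij}$ are distinct, then 360 of them lie outside the 40 nodes $u_i,v_j$. They give a subgraph with 400 nodes, 720 edges and maximum degree at most 20. After two nodes are deleted, at least 680 edges remain.

Each case contradicts sparsity. ∎

### 3.2 Contracting the network

For each edge of $G$, put a *link* between the two pieces involved in the last meeting of its endpoints. The record determines the links, and which pieces belong to output nodes.

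A *view* consists of the record and a set of *revealed* wires. The other wires are *hidden*. Initially, exactly the wires of fixed nodes are revealed. We only ever reveal a wire by selecting an end, using the current view and independent coins, and exposing its partner. Consequently, given the history, $\pi$ is uniform on the set $\Omega'$ of wirings in $\Omega$ that contain the revealed wires. Switching compatible hidden wires preserves $\Omega'$.

A *cluster* is a component formed by the links and revealed wires on the pieces of output nodes. Let $Y$ be the multigraph whose vertices are the clusters and whose edges are the hidden wires. The view determines the clusters and their degrees. Revealing a wire contracts it in $Y$, and $Y$ is connected exactly when $G$ is. Write $Y_0$ for $Y$ in the initial view.

**Lemma 5.** *If $G$ is connected and Lemma 1(i) and (ii) hold, then $\operatorname{diam}G\le6L(\operatorname{diam}Y_0+1)$.*

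*Proof.* By (ii), an initial cluster contains fixed threads from at most one repeated pair. Any two of its pieces are therefore joined by at most three single-window paths of links, together with runs along these two threads. By (i), their nodes are within distance $6L$ in $G$. Crossing a wire does not change the node, so the bound follows. ∎

Choose a root piece of an output node from the record. A cluster is a *junction* if it contains the root or has degree other than two. A *strand* is a path of wires between two junctions, possibly equal, with no junction in its interior.

The view determines the following three numbers:

- $p$, half the total degree of the junctions;
- $n_1$, the number of clusters of degree one;
- $M$, the largest number of hidden wires of one colour.

If $Y$ is connected, its wires are partitioned into $p$ strands.

Let $\mathcal E$ be the event that $G$ is connected and the meeting graph is sparse. A view is *viable* if $\mathcal E$ has conditional probability greater than $\eta/2$. In Lemmas 6, 7 and 9, probabilities are conditional on the view.

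Two distinct compatible wires are *twins* if they lie on one strand and point the same way along it. Their *distance* $\ell$ is the difference of their positions on the strand.

**Lemma 6.** *There is a constant $\beta=\beta(\eta)\ge1$ such that, in every viable view,*

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{twins}}\frac1\ell\Big]\le M\le\beta p .$$

*Proof.* Switching twins in a connected $Y$ cuts off a cycle of $\ell$ wires and leaves the rest connected. The new wiring determines this cycle, as it is the component without the root. To reverse the switch, we choose one of the $\ell$ wires on the cycle and one of at most $M$ wires of the same colour. Thus, if each switch has weight $1/\ell$, each wiring in $\Omega'$ receives total weight at most $M$. This proves the first inequality.

Now suppose that $M>\beta p$, and let $c$ be a colour with $M$ hidden wires. For twins of colour $c$, let $\gamma$ be one plus the number of $c$-wires between them that point the same way. After the switch, exactly $\gamma$ of the cycle's $c$-wires point the same way as its new wire. The cycle has two directions, so the same count gives

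$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{\text{twins of colour }c}\frac1\gamma\Big]\le2M.\tag{1}$$

On $\mathcal E$, classify the $c$-wires by strand and direction into at most $2p$ classes. For $2\kappa\le j\le\beta/4$, divide each class into groups of $j$ consecutive members, discarding remainders. There are at least $(M-2pj)/j\ge M/(2j)$ groups. By Lemma 4 and Turán's theorem, each group contains at least $j^2/(4\kappa)$ pairs of twins. Hence at least $Mj/(8\kappa)$ pairs have $\gamma<j$.

Since $1/\gamma\ge\sum_{j>\gamma}j^{-2}$, the left side of (1) is at least

$$\frac\eta2\cdot\frac M{8\kappa}\sum_{2\kappa\le j\le\beta/4}\frac1j .$$

This exceeds $2M$ if $\beta$ is large enough, a contradiction. ∎

Let $h$ be the end of a hidden wire at a junction $z$. The *ball* $B=B(h,\rho)$ is the set of hidden wires with an end within distance $\rho$ of $z$ in $Y$. Let $\Gamma(e)$ be the set of hidden wires compatible with $e$. Given $\theta\le1/2$, call $e\in B$ *rich* if

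$$|\Gamma(e)\cap B|\ge\theta|\Gamma(e)|,$$

and *poor* otherwise. We show that a wire on a short cycle is rarely poor.

**Lemma 7.** *Fix a view and $h,\rho,i$. Let $\mathcal A$ be the event that $\mathcal E$ holds, and that the strand starting at $h$ has an $i$-th wire $e$ which is poor and lies on a cycle of at most $\rho$ wires. Then $\Pr[\mathcal A]\le2\kappa\theta L$.*

*Proof.* Let $\pi\in\mathcal A$. The cycle contains the whole strand, so it passes through $z$ and lies in $B$. Write $e=\{x,y\}$, where $x$ is the end reached first from $h$.

Take $f=\{x',y'\}\in\Gamma(e)\setminus B$, where $x'$ is the same kind of end as $x$. Switching gives a wiring $\pi'$ with wires $e'=\{x,y'\}$ and $f'=\{x',y\}$. In $\pi'$, the wire $e'$ is still the $i$-th wire from $h$. Thus $\pi'$ and $f'$ determine $\pi$ and $f$.

For fixed $\pi'$, call the wires $f'$ that can arise in this way *candidates*. All candidates are compatible with $e'$ by Lemma 3. Let $d(f')$ be the distance from $z$ to $y$ in $Y(\pi')-e'$. Order the candidates by increasing $d$, breaking ties arbitrarily. The *rank* of a candidate is one plus the number of earlier candidates compatible with it in $\pi'$.

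We claim that, in the wiring $\pi$ determined by $f'$,

$$|\Gamma(e)\cap B|\ge\operatorname{rank}(f').\tag{2}$$

The left side counts $e$ itself. Let $f''$ be an earlier candidate compatible with $f'$. By Lemma 3, applied to $\pi'$, we have $f''\in\Gamma(e)$. It remains to show that $f''\in B$. Put

$$Y^\circ=Y(\pi)-\{e,f\}=Y(\pi')-\{e',f'\}.$$

The cycle through $e$, with $e$ removed, lies in $Y^\circ$. Hence $d(f'')\le d(f')\le\rho$.

Suppose that a shortest path defining $d(f'')$ used $f'$. Its initial part would be a path in $Y^\circ$, of length less than $d(f')$, from $z$ to $y$ or to $x'$. The first case contradicts the definition of $d(f')$, and the second contradicts $f\notin B$. So the path lies in $Y^\circ$, and $f''\in B$. This proves (2).

As $e$ is poor, (2) gives $|\Gamma(e)\setminus B|\ge\operatorname{rank}(f')/(2\theta)$. Let each $\pi\in\mathcal A$ divide one unit of weight equally among its switches. Then $\pi'$ receives weight at most $2\theta\sum_{f'}1/\operatorname{rank}(f')$.

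The candidates of rank at most $k$ can be partitioned greedily, in order, into $k$ sets of pairwise incompatible wires. Lemma 4 applies to $\pi'$, because its meeting graph differs from a sparse one at only two nodes. So there are fewer than $\kappa k$ such candidates. It follows that

$$\sum_{f'}\frac1{\operatorname{rank}(f')}\le\kappa(1+\ln n)\le\kappa L .$$

Therefore $|\mathcal A|\le2\kappa\theta L\,|\Omega'|$. ∎

A *ball move* reveals a ball by breadth-first search. Its *gain* is the number of colours that have a rich wire in the ball if $\mathcal E$ holds, and is zero otherwise.

**Lemma 8.** *In any sequence of ball moves, possibly with other wires revealed between them, the total gain is $O(KL/\theta)$.*

*Proof.* Fix a wiring in $\mathcal E$ and a colour. Consider the moves whose ball $B_i$ contains a rich wire $e_i$ of this colour. Let $\Gamma_i$ be $\Gamma(e_i)$ just before the move, and let $A_i=\Gamma_i\cap B_i$. The sets $A_i$ are disjoint, and $1\le|A_i|\le n$. Split the moves into at most $L+1$ classes, within each of which the sizes $|A_i|$ differ by at most a factor of two.

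In a class of $k$ moves, choose each $f_j\in A_j$ uniformly. For fixed $i$, the expected number of $j>i$ with $f_j$ compatible with $e_i$ is

$$\sum_{j>i}\frac{|A_j\cap\Gamma_i|}{|A_j|}\le\frac{2|\Gamma_i|}{|A_i|}\le\frac2\theta .$$

Some choice therefore has at most $2k/\theta$ such pairs $i<j$. By Turán's theorem, there are $k/(4/\theta+1)$ indices spanning no such pair. Lemma 4 gives $k<\kappa(4/\theta+1)$. Now sum over classes and colours. ∎

**Lemma 9.** *There is a value $\theta=\Theta(L^{-3})$ for which the following holds. In every viable view with $p\ge100$ and $n_1<p/10$, there is a radius $1\le\rho=O(KL^2)$ such that the ball move from a uniformly random end $h$ at a junction has expected gain $\Omega(\rho/L^3)$.*

*Proof.* We first find many strands on short cycles, as in the greedy spanner construction [ADDJS93]. On $\mathcal E$, regard the strands as the $p$ edges of a multigraph on the junctions. Its number of vertices satisfies

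$$v\le1+n_1+(2p-n_1)/3\le3p/4 .$$

While at least $1.1v$ edges remain, the Moore bound gives a cycle of at most $g=O(L)$ strands. Delete a longest strand on that cycle. At least $p/6$ strands are deleted. Call a strand *tight* if it is longest on some cycle of at most $g$ strands. We have shown that at least $p/6$ strands are tight.

There are at most $n^2$ wires, so strand lengths fall into at most $3L$ dyadic ranges. Put $q=\eta/(36L)$. By viability, there is a power of two $r$ for which the following event $\mathcal F$ has probability at least $q$: the event $\mathcal E$ holds, and the strand from $h$ is tight and has length in $[r,2r)$. Set

$$\rho=2rg,\qquad\lambda=\frac{32\kappa^2\beta}{q},\qquad\theta=\frac q{16\kappa L\lambda}.$$

Then $\lambda=\Theta(L)$ and $\theta=\Theta(L^{-3})$. We discard two parts of $\mathcal F$.

*Few colours.* Suppose that the first $r$ wires from $h$ have only $d\le r/\lambda$ colours. Classify them by colour and direction, and divide each class into groups of $\kappa$ consecutive members. There are at least $(r-2d\kappa)/\kappa\ge r/(2\kappa)$ groups. By Lemma 4, we can choose twins in each group. Their distances sum to at most $2dr$. By Cauchy–Schwarz, this strand contributes at least

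$$\frac{(r/2\kappa)^2}{2dr}\ge\frac\lambda{8\kappa^2}$$

to the sum in Lemma 6. Each strand has two of the $2p$ possible starting ends. So this case has probability at most $8\kappa^2\beta/\lambda=q/4$.

*Many poor wires.* On $\mathcal F$, each of the first $r$ wires lies on a cycle of at most $\rho$ wires. By Lemma 7 and Markov's inequality, the probability that $\mathcal F$ holds and at least $r/(2\lambda)$ of them are poor is at most $4\kappa\theta L\lambda=q/4$.

With probability at least $q/2$, therefore, these wires have more than $r/\lambda$ colours, and fewer than $r/(2\lambda)$ of them are poor. The gain then exceeds $r/(2\lambda)$. Its expectation is at least $qr/(4\lambda)=\Omega(\rho/L^3)$. The same event shows that $r\le\lambda K$, so $\rho=O(KL^2)$. ∎

**Theorem 1.** *For every $\eta\in(0,1)$ there is a constant $C$ with the following property. For every protocol with $S$ states, all initial node-states and every $1\le T\le n^{1/6}$, the output $G$ at time $T$ satisfies*

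$$\Pr\big[G\text{ is connected and }\operatorname{diam}G>CST\log^9n\big]\le\eta\Pr[G\text{ is disconnected}]+Cn^{-1/6}.$$

*Proof.* Starting from the initial view, repeatedly perform the first applicable action.

1. If the view is not viable, *abort*.
2. If $p<100$, *stop*.
3. If $n_1\ge p/10$, *peel*: reveal all wires at clusters of degree one.
4. Make the ball move of Lemma 9.

Every move reveals a wire, so the procedure terminates. In an aborting view, the probability of $\mathcal E$ is at most $\eta$ times that of its complement. By Lemma 1,

$$\Pr[\text{abort and }\mathcal E]\le\eta\Pr[G\text{ is disconnected}]+O(n^{-1/6}).$$

Suppose that $\mathcal E$ holds and the procedure stops. By Lemma 6, at most $100\beta K$ wires remain, so the final $Y$ has diameter $O(K)$. We bound how much the moves have reduced the diameter.

A peeling reduces it by at most two, and reveals at least $n_1/2\ge M/(20\beta)$ wires. Let $m_c$ be the number of hidden wires of colour $c$. The potential $\sum_c\ln(1+m_c)$ starts at $O(KL)$ and never increases. Each peeling lowers it by at least $1/(40\beta)$. Hence there are $O(KL)$ peelings.

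A ball move reduces the diameter by at most $2\rho+2$. By Lemmas 8 and 9, from any view the expected sum of all subsequent radii is

$$O(L^3)\cdot O(KL/\theta)=O(KL^7).$$

Choose $R=O(KL^7)$ that bounds both this expectation and every single radius. From any view, the remaining sum exceeds $2R$ with probability at most $1/2$. Applying this $\lceil L\rceil$ times, the total exceeds $3R\lceil L\rceil$ with probability at most $1/n$.

Outside the exceptional events, $\operatorname{diam}Y_0=O(KL^8)$. Lemmas 1 and 5 then give $\operatorname{diam}G=O(STL^9)$. ∎

For example, suppose that a protocol outputs a line or ring on $N$ nodes with constant probability, with any amount of waste. Then $T>n^{1/6}$ or $ST=\Omega(N/\log^9n)$.

The theorem does not extend to the components of a disconnected output. With two states, each node can connect to its partner the first time it is the first member of a chosen pair. In $O(\log n)$ time this gives a random mapping without fixed points, whose largest component diameter is typically of order $\sqrt n$ [FO90].

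### 3.3 A matching protocol

Protocol 1 grows $k$ lines in parallel and joins them in series. A node is *free* until it receives a role. To *attach* a free node is to activate the edge to it and give it a role.

---

**Protocol 1** *Chain-of-Lines*, with parameters $k,\ell$

*Clock.* The leader holds $2^a\in(n/8\ell,\,n/4\ell]$ tokens. A node with several tokens gives half of them to the next tokenless node it meets. Every node counts its meetings with token holders, up to $4X$, where $X=\lceil L^3\rceil$. Its *phase* is $\lfloor\text{count}/X\rfloor$. The clock runs independently of the roles.

*Roles.*

1. The leader holds the labels $1,\dots,k$. A node with an interval of several labels passes the upper half to the next free node it meets, without activating an edge.
2. The node left with label $i$ grows a complete binary tree $A_i$ with $2^b\in[n^{2/3},2n^{2/3})$ leaves. After attaching its two children, it becomes the *tip* of line $i$.
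3. A tip in phase 0 attaches the next free node it meets, which becomes the tip. A tip in a later phase grows a second such tree $B_i$.
4. When a leaf of $B_i$ meets a leaf of $A_{i+1}$ and both are in phase 2, they activate their edge.
5. A free node in phase 4 attaches itself to the next non-free node it meets.

---

**Theorem 2.** *For all integers $1\le k,\ell\le n^{1/7}$, Protocol 1 uses a leader and $O(k\log^5n)$ states. W.h.p. it stabilises in time $O(\ell\log^3n)$ to a connected spanning network of diameter $\Omega(k\ell\log^3n)$.*

*Proof.* See Appendix B. ∎

The diameter is thus $\Omega(ST/\log^5n)$, so the dependence of Theorem 1 on both $S$ and $T$ is optimal up to polylogarithmic factors.

## 4 Time Thresholds for Hereditary Classes

In this section, we first extract a shallow induced tree from any quickly constructed connected network. We then show that such trees are enough for a fast protocol.

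### 4.1 A necessary condition

Hickingbotham [Hi23] finds induced subdivisions of binary trees, or their line graphs, in bounded-degree graphs of large pathwidth. We need a quantitative statement that also controls the depth.

**Lemma 10.** *Let $\Delta\ge20$ and $k\ge0$ be integers. Let $G$ be connected, with at least $\Delta^{7(k+1)}$ nodes. Suppose that its maximum degree, its diameter, and its number of nodes on cycles of length at most four are each at most $\Delta$. Then $G$ has an induced rooted tree of depth at most $\Delta+2k$, with at most two children per node, that contains a subdivision of the complete binary tree of height $k$.*

*Proof.* Fix a breadth-first tree. A *bundle* $(x,Z)$ consists of a node $x$ and a nonempty set $Z$ of its descendants, all on one level. Its *support* is the union of the tree paths from $x$ to $Z$.

*Splitting.* Suppose that $s\ge2$ and $|Z|\ge2\Delta^5s$. Call a node of the support *heavy* if at least $s$ members of $Z$ descend from it. Every member of $Z$ descends from a non-heavy child of a heavy node. So there are at least $|Z|/(\Delta s)$ heavy nodes. Each lies on the path from $x$ to a heavy node with no heavy child, and such a path has at most $2\Delta$ nodes. Hence at least $\Delta^3$ heavy nodes have no heavy child. We obtain $\Delta^3$ bundles $(y_j,Z_j)$ with $Z_j\subseteq Z$ and $|Z_j|=s$, whose supports are disjoint.

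Some level of $G$ has at least $|V(G)|/(2\Delta)$ nodes. Splitting it once gives a bundle with $|Z|\ge\Delta^{7k}$ whose support avoids all cycles of length at most four.

We prove by induction on $k$ that the support of any such bundle contains the required tree, rooted at $x$, with each node $v$ at depth at most $\operatorname{level}(v)-\operatorname{level}(x)+2k$. For $k=0$, take $x$ alone.

For $k\ge1$, split with $s=2\Delta^{7(k-1)}$. Let $P_j$ be the tree path from $x$ to $y_j$. Say that two sets *touch* if they intersect or are adjacent. A descending tree path touches at most $(\Delta+1)^2\le2\Delta^2$ supports.

Choose distinct $i,j$ uniformly at random. Each of the following has probability at most $2\Delta^2/(\Delta^3-1)<0.11$:

- $P_i$ touches support $j$;
- $P_j$ touches support $i$;
- for a uniform $z\in Z_i$, the path from $y_i$ to $z$ touches support $j$.

By Markov's inequality, some pair avoids the first two events and has at most half of $Z_i$ affected by the third. Delete the affected members of $Z_i$. The two supports now do not touch, and induction gives a tree in each.

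Walk up $P_j$ from $y_j$ to the first node $w$ with a neighbour on $P_i$. Then $w\ne y_j$ and $w\notin P_i$. Two neighbours of $w$ on $P_i$ would be at most two levels apart, and would put $w$ on a cycle of length at most four. So there is exactly one such neighbour $w'$. Moreover $w'\ne y_i$, since $P_j$ does not touch support $i$.

Take $P_i$, the part of $P_j$ from $w$ to $y_j$, and the two trees. Edges of $G$ join equal or adjacent levels, so $P_i$ and $P_j$ have no chords and touch their own trees only through $y_i$ and $y_j$. The union is therefore an induced tree, with one new branching at $w'$. The edge $w'w$ adds at most two to the depth bound. ∎

**Lemma 11.** *Fix $\varepsilon>0$, and let $\mathscr G$ be hereditary. Suppose that an $S$-state protocol outputs at time $1\le T\le n^{1/6}$, with probability at least $\varepsilon$, a connected member of $\mathscr G$ on at least $n^\varepsilon$ nodes. Put $\Delta=\lceil ST^4L^{10}\rceil$. If $n$ is large and $\Delta^{7(k+1)}\le n^\varepsilon$, then $\mathscr G$ contains a tree as in Lemma 10.*

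*Proof.* By Theorem 1 with $\eta=\varepsilon/2$, the output is connected and has diameter greater than $\Delta$ with probability at most $\varepsilon/2+o(1)$. W.h.p. the meeting graph has maximum degree $O(T+L)$. Its expected number of nodes on cycles of length three or four is $O(T^4)$, so this number exceeds $\Delta$ with probability $o(1)$. Hence some output in $\mathscr G$ satisfies the hypotheses of Lemma 10. ∎

### 4.2 The characterisation

Given $b_0,\dots,b_{D-1}\in\{1,2\}$, the *pattern* with this sequence is the rooted tree of depth $D$ in which every node on level $j$ has $b_j$ children. The next lemma is due to Pach, Solymosi and Tardos [PST12]. We include the short proof.

**Lemma 12.** *Suppose that a rooted tree has at most two children per node, and more than $(D+1)^{h-1}$ leaves, all on level $D$. Then it contains a pattern of depth $D$ with at least $2^h$ leaves.*

*Proof.* For a node $v$, consider the patterns rooted at $v$ whose leaves lie on level $D$. Let $\Sigma(v)$ be the family of their sets of branching levels.

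If $v$ has one child $x$, then $\Sigma(v)=\Sigma(x)$. If it has two children $x,y$, then $\Sigma(v)$ contains $\Sigma(x)\cup\Sigma(y)$. It also contains each member of $\Sigma(x)\cap\Sigma(y)$ with the level of $v$ added. Hence $|\Sigma(v)|\ge|\Sigma(x)|+|\Sigma(y)|$.

The family at the root therefore has at least as many members as the tree has leaves. At most $(D+1)^{h-1}$ sets of levels have size less than $h$. ∎

Protocol 2 extends the slot protocols of [CMS20]. Suppose that a pattern has depth $D=\operatorname{polylog}n$ and at least $n^2$ leaves. Let $w_j$ be the size of level $j$. Let $t$ be the last level with $w_t\le n/(4D+4)$, so that $1\le t<D$ and $w_t>n/(8D+8)$. Put $W=D\lceil L^2\rceil$ and $b_D=0$.

---

**Protocol 2** *Level-Slot*

$Q=Q_{out}=\{F\}\cup\{O_{j,x}:0\le j\le D,\ 0\le x\le b_j\}\cup\{Z_1,\dots,Z_W\}$, with $Z_0=O_{t,0}$

$\delta$:

$$\begin{aligned}
(O_{j,x},F,0)&\to(O_{j,x+1},O_{j+1,0},1)&&\text{for }x<b_j,\ j\ne t-1\\
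(O_{t-1,x},F,0)&\to(O_{t-1,x+1},Z_W,1)&&\text{for }x<b_{t-1}\\
(Z_y,q,c)&\to(Z_{y-1},q,c)&&\text{for }y\ge1\text{ and all }q,c
\end{aligned}$$

// The leader starts in $O_{0,0}$ and all other nodes in $F$. Unlisted transitions change nothing.

---

State $F$ marks a free node, and $O_{j,x}$ marks a node on level $j$ with $x$ children. Such a node has an *open slot* if $x<b_j$. The states $Z_y$ make level $t$ wait before it recruits.

**Lemma 13.** *In every fair execution, Protocol 2 stabilises to a spanning tree isomorphic to a subtree of the pattern. W.h.p. it does so in time $O(D\log^2n)$.*

*Proof.* The attached nodes always form a proper subtree of the pattern containing its root. So some node has an open slot or is waiting. By fairness every free node is eventually attached, after which the output cannot change.

Levels $0,\dots,t$ contain at most $n/4$ nodes. W.h.p. no node finishes waiting before time $W/2$. Until then most nodes are free, and w.h.p. each open slot is filled within $O(L)$ time. These levels are therefore complete by time $O(DL)=o(W)$. W.h.p. all waiting has ended by time $3W$.

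Every node on level $t$ has at least $n^2/w_t\ge n$ descendants in the pattern, so its subtree is never complete. From time $3W$ onwards, at least $w_t$ nodes have an open slot. Each free node is then attached with probability at least $w_t/n^2$ per step. W.h.p. none remains after a further $O(DL)$ time. ∎

**Theorem 3.** *For a hereditary class $\mathscr G$, the following are equivalent.*

*(a) For some $\varepsilon>0$ and all large $n$, a protocol with $\operatorname{polylog}n$ states outputs at some polylogarithmic time, with probability at least $\varepsilon$, a connected member of $\mathscr G$ on at least $n^\varepsilon$ nodes.*

*(b) For every $m$, the class $\mathscr G$ contains an $m$-node tree of maximum degree at most three and diameter $\operatorname{polylog}m$.*

*(c) For all large $n$, a protocol with a leader and $\operatorname{polylog}n$ states solves Connected $\mathscr G$-Network in every fair execution, and stabilises in polylogarithmic time w.h.p.*

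*Proof.* Clearly (c) implies (a).

Assume (a). Given a large $m$, put $k=\lceil\log m\rceil$ and $n=2^{k^2}$. In Lemma 11 we have $\Delta=k^{O(1)}$, so

$$\Delta^{7(k+1)}=2^{O(k\log k)}\le n^\varepsilon .$$

Thus $\mathscr G$ contains a tree with at least $m$ nodes, maximum degree at most three and diameter $k^{O(1)}$. Deleting leaves gives exactly $m$ nodes, and also covers small $m$. This proves (b).

Assume (b). Put $h=\lceil2\log n\rceil$, take the tree with $2^{h^2}$ nodes, and root it at a leaf. Some level $D=h^{O(1)}$ contains at least $2^{h^2}/h^{O(1)}>(D+1)^{h-1}$ nodes. Keep only these nodes and their ancestors. Lemma 12 gives a pattern of polylogarithmic depth with at least $n^2$ leaves. All its subtrees belong to $\mathscr G$, because subtrees of a tree are induced. Lemma 13 now proves (c). ∎

### 4.3 A dichotomy

Call a forest a *tripod forest* if each of its components has at most three leaves. These forests also mark a complexity boundary for the independent set problem [Al03].

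**Theorem 4.** *Let $\mathscr G$ be (i) minor-closed, or (ii) defined by finitely many forbidden induced subgraphs.*

*Suppose that $\mathscr G$ contains all trees in case (i), or that no forbidden graph is a tripod forest in case (ii). Then a finite-state protocol with a leader solves Connected $\mathscr G$-Network, in $O(\log n)$ time w.h.p.*

*Otherwise, for every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Any $S$-state protocol that outputs at time $T\ge1$, with probability at least $\varepsilon$, a connected member of $\mathscr G$ on at least $n^\varepsilon$ nodes has $ST\ge n^c$.*

*Proof.* For the upper bound, fix $\ell$, and let each attached node store its level modulo $\ell$ and its number of children. It attaches free nodes until it has two children if its level is divisible by $\ell$, and one child otherwise. For $\ell=1$ this is the 2-Slot protocol of [CMS20], which suffices in case (i).

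In case (ii), take $\ell$ at least the order of every forbidden graph. A connected subgraph of the output on at most $\ell$ nodes has at most one node of degree three. So every induced subgraph of that order is a tripod forest, and the output lies in $\mathscr G$.

Suppose that the tree has $j$ nodes, of which $y$ have level divisible by $\ell$. Then $j\le2\ell y$, and there are $y+1$ open slots. At least $j/(4\ell)$ nodes therefore have an open slot. Each step adds a node with probability at least $j(n-j)/(4\ell n^2)$. This is an epidemic slowed by a constant factor, and it finishes in $O(\log n)$ time w.h.p. [AAE08].

For the lower bound, there is a $k$ such that $\mathscr G$ contains no subdivision of the complete binary tree of height $k$. In case (i), this is because every tree is a minor of a sufficiently high binary tree. In case (ii), a fixed tripod forest is an induced subgraph of every subdivision of a sufficiently high binary tree: place its components around branch nodes that are far from each other, the root and the leaves.

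Take $c=\min\{1/6,\ \varepsilon/(35(k+1))\}$. If $ST<n^c$, then $\Delta\le n^{5c}$ in Lemma 11, so $\Delta^{7(k+1)}\le n^\varepsilon$. That lemma puts such a subdivision in $\mathscr G$, a contradiction. ∎

For example, connected claw-free networks and connected networks of bounded pathwidth require $ST\ge n^{\Omega(1)}$, even if all but $n^\varepsilon$ nodes may be discarded.

## 5 Conclusions

Several parts of the problem of [CMS20] remain open. For classes that are not hereditary, Theorem 3 gives only a necessary condition, namely that the hereditary closure satisfies (b). Regular networks show that this condition is not sufficient for spanning construction. For general hereditary classes, we have not characterised what finite-state or leaderless protocols can construct. It would also be interesting to reduce the factor $\log^9n$ in Theorem 1, and to determine whether the theorem holds for $T>n^{1/6}$.

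## Appendix

### A Proof of Lemma 1

A step selects a given unordered pair with probability $2/(n(n-1))$. Summing over the choices of distinct steps, each prescribed meeting contributes a factor $O(T/n)$. If its window is also prescribed, it contributes at most $1/(5(n-1))\le1/(4n)$.

(i) For $\ell=\lceil2L\rceil$, the expected number of single-window paths with $\ell$ edges is at most $Jn^{\ell+1}(4n)^{-\ell}\le Jn^{-3}$.

(ii) Take two offending pairs and a shortest joining path in the window concerned. Let the path have $\ell\ge0$ edges, with $\ell=0$ when the pairs share a node. The configuration has $\ell+3$ nodes and uses $\ell+4$ distinct meetings. The expected number of such configurations is at most

$$J\sum_{\ell\ge0}n^{\ell+3}\cdot O(T/n)^4\cdot(4n)^{-\ell}=O(T^5/n)=O(n^{-1/6}).$$

(iii) An offending set of $s$ nodes spans at least $(3s+1)/2$ edges. The expected number of such sets is

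$$\sum_{s\le400}O\big(n^s(T/n)^{(3s+1)/2}\big)=O(n^{-5/12}).\qquad∎$$

### B Proof of Theorem 2

All states are output states. The tokens need $O(L)$ states, and the counter needs $O(L^3)$. A role is either one of $O(k)$ label intervals, or specifies a label, a part of the construction, a tree level and a number of children. So there are $O(kL)$ roles and $O(kL^5)$ states in total.

All the following statements hold w.h.p. While at least half of the nodes are eligible, a node that needs a partner finds one within $O(L)$ time. Each distribution of tokens or labels, and each tree, has depth $O(L)$. It therefore completes within $O(L^2)$ time of starting.

Put $\tau=Xn/2^{a+1}=\Theta(\ell L^3)$. Once the tokens are distributed, each node meets token holders at rate $(1+o(1))2^{a+1}/n$. By Chernoff bounds, every node enters phase $j\in\{1,2,3,4\}$ between times $(j-0.1)\tau$ and $(j+0.1)\tau$.

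The labels and the trees $A_i$ are ready by time $o(\tau)$. Each line grows at rate $2-o(1)$ and stops between times $0.9\tau$ and $1.1\tau$. Its length is therefore between $\tau$ and $3\tau$. The trees $B_i$ are ready before time $1.9\tau$. These steps use $O(k(n^{2/3}+\tau))=o(n)$ nodes, so almost all nodes remain free throughout.

During $[2.1\tau,2.9\tau]$ all nodes are in phase 2. The number of meetings between leaves of $B_i$ and leaves of $A_{i+1}$ in this interval is binomial with mean $\Omega(n^{1/3})$. Hence every consecutive pair of trees is joined. Rule 4 no longer applies after time $3.1\tau$.

After time $4.1\tau$, an epidemic attaches all remaining free nodes in $O(L)$ time. The output is then connected, spanning and stable. Every path from the root of $A_1$ to the root of $B_k$ traverses all $k$ lines, so the diameter is at least $k\tau$. ∎
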